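\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Local statistical stability characterizes adaptive generalization\\ for low-sensitivity queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ligett and Shenfeld showed that Local Statistical Stability (LSS), a condition on the posterior of a single sample element, is necessary and sufficient for a sample-accurate mechanism to generalize on adaptively chosen linear queries. We show that, over the family of product distributions, the same notion is necessary and sufficient for all symmetric low-sensitivity queries. Stability $\epsilon$ gives error $O(\epsilon\log(1/\epsilon))$, and this rate is optimal. Both directions use the same number of queries once the last response is rounded. We also determine what remains true for smaller families. Under all i.i.d.\ distributions, $(\epsilon,\delta)$-LSS with small $\delta$ controls U-statistics up to order $\Theta(\log(1/\delta))$. Under a single distribution it fails already at order two.
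\end{abstract}

\section{Introduction}

A statistic computed on a sample is useful to the extent that it reflects the population. If the statistic is fixed in advance and no single record can move it much, concentration of measure guarantees this. The guarantee is lost when the statistic is chosen after seeing earlier results from the same sample. Those results may describe the sample well enough for an analyst to design a statistic on which it is atypical.

Dwork et al.~\cite{DFH15b} showed that differential privacy prevents such overfitting for \emph{linear} queries, which average a bounded function over the sample. Bassily et al.~\cite{BNS16} extended the guarantee to \emph{low-sensitivity} queries, which may be arbitrary functions that change by at most $1/n$ when one of the $n$ records is replaced. Differential privacy is sufficient for generalization, but it is not necessary. Ligett and Shenfeld~\cite{LS19} found a condition that is both. Their \emph{Local Statistical Stability} asks that the responses barely change the distribution of one randomly chosen sample element. Their equivalence \cite[Theorems 3.9 and 3.13]{LS19} covers linear queries, and its necessity direction uses one query more than its sufficiency direction.

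The restriction to linear queries appears to be built into the definition. The law of one element determines the mean of a linear query, whereas the mean of a nonlinear query depends on the joint law of the sample. A mechanism that does not know the data distribution, however, has to be stable under a whole family of distributions. We ask how much of the joint law is controlled in that case.

\subsection{Our Contribution}

Our main result extends the equivalence to low-sensitivity queries without changing the stability notion. Throughout, queries are symmetric, meaning that they treat the sample as a multiset. A product distribution need not have identical factors.

\begin{theorem}[Main theorem]\label{thm:main}
Let a mechanism answer $k$ adaptively chosen low-sensitivity queries with $(\alpha,\beta)$-sample accuracy, and let $0<\epsilon\le1/4$. Here and below, accuracy and stability are taken with respect to all product distributions and all analysts.
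\begin{enumerate}
\item If the mechanism is $(\epsilon,\delta)$-$k$-LSS, then it is $\big(\alpha+5\epsilon\ln\frac1\epsilon,\ \frac{\beta+4\delta}{\epsilon}\big)$-distribution accurate.
\item If it is $(\alpha,\beta)$-distribution accurate, then it is $(2\alpha,5\beta)$-$k$-LSS once its last response is rounded down to a multiple of $2\alpha$.
\item The order $\epsilon\ln\frac1\epsilon$ in part 1 cannot be improved, even for $k=2$, $\beta=0$, and arbitrarily small $\alpha,\delta>0$.
\end{enumerate}
\end{theorem}

The three parts follow from Theorems~\ref{thm:suff}, \ref{thm:nec} and~\ref{thm:log}. Part 2 holds separately for each distribution. Besides removing the extra query, it saves a factor of order $1/\alpha$ in the second stability parameter of~\cite{LS19}.

Part 1 assumes stability under a family of distributions, while the linear theorem needs only the distribution that generated the data. Section~\ref{sec:families} shows that this is unavoidable and finds what smaller families give. Let $\Q_d$ be the class of low-sensitivity U-statistics of order $d$ (Definition~\ref{def:queries}). It grows from the linear queries at $d=1$ to all low-sensitivity queries at $d=n$. For small $\alpha=\epsilon$, for $\beta=\delta\le\epsilon^4$, and for large $n$, the results are as follows.

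\begin{center}
\begin{tabular}{lll}
\toprule
LSS assumed under & Suffices for & Does not suffice for\\
\midrule
one distribution & $\Q_1$ \cite{LS19} & $\Q_2$\\
all i.i.d.\ distributions & $\Q_d$ with $d\le\frac14\ln(1/\delta)$ & $\Q_d$ for some $d=O(\log(1/\delta))$\\
all product distributions & $\Q_n$ with error $O(\epsilon\log(1/\epsilon))$ & $\Q_n$ with error $o(\epsilon\log(1/\epsilon))$\\
\bottomrule
\end{tabular}
\end{center}

To prove part 1 we reveal the sample one entry at a time. Given the revealed entries, the prior is again a product distribution, so LSS applies at every step. The difficulty is that LSS bounds only the \emph{sum} of the posterior biases of the hidden entries. These biases can cancel, and a nonlinear query weights each of them differently. Lemma~\ref{lem:gradient} overcomes this by bounding the first-order change of any symmetric query by the total bias of a random half of the hidden entries.

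\subsection{Additional Related Work}

Jung et al.~\cite{JLN20} gave a sharper and simpler route from stability to accuracy, by showing that sample-accurate responses are close to posterior means. We use their argument in Theorem~\ref{thm:suff} and Lemma~\ref{lem:hinge}, and we do not improve their bound for linear queries. Their transfer theorem applies to nonlinear queries as well, but it assumes that the posterior means of those very queries are close to the prior means. They verify that assumption under differential privacy. Shenfeld and Ligett~\cite{SL23} study it under the name Bayes stability and obtain variance-dependent guarantees. We derive it from a condition that involves linear queries only. To our knowledge, no such implication was known.

Post hoc generalization was introduced by Cummings et al.~\cite{CLN16} and studied further by Nissim et al.~\cite{NSS18}. Alabdulmohsin~\cite{Ala15} related the expected stability loss to the expected gap of linear queries. Harutyunyan, Ver Steeg and Galstyan~\cite{HVG22} showed that, under a fixed distribution, information about single examples does not control the squared gap of a linear query, although it does so after conditioning on a supersample. Their counterexample treats samples with repeated entries separately, as we do in Theorem~\ref{thm:order}. Queries on tuples of records appear in~\cite{FG17,Bla23}.

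Several of our tools are standard. Bounding a Lipschitz function through successive conditional distributions goes back to Marton~\cite{Mar86}, and is used for differential privacy in~\cite{JLN20}. Conditioning on randomly chosen coordinates is known as pinning~\cite{Mon08}. We use the supersample as in Steinke and Zakynthinou~\cite{SZ20}, and our union bounds over rounded responses are description-length arguments in the sense of~\cite{DFH15a}.

\section{LS stability: definitions and properties}\label{sec:defs}

Let $\X$ be a countable domain and let $S\sim D$, where $D$ is a distribution over $\X^n$. A \emph{mechanism}, which may be randomized and stateful, holds $S$ and interacts with an \emph{analyst} for $k$ rounds. In round $j$ the analyst sends a query $q_j:\X^n\to[0,1]$ and receives a response $R_j\in[0,1]$. The \emph{view} $V_j$ consists of the analyst's coins and the first $j$ responses, and it determines $q_{j+1}$. As in~\cite{LS19}, views take countably many values. Their range $[-\Delta,\Delta]$ is recovered by rescaling.

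A \emph{channel} is a randomized map $S\mapsto V$. A mechanism and an analyst together define channels $S\mapsto V_j$. When we change the distribution of $S$, the channel stays fixed.

\paragraph{Notational conventions} We write $q(D)=\E_{S\sim D}\,q(S)$ and $y_+=\max\{y,0\}$. The unit vector at $x\in\X$ is $e_x$, and $c(s)=\sum_i e_{s_i}$ is the count vector of a sample $s$. A \emph{selection} from a class $\Q$ assigns a query $q_v\in\Q$ to each output $v$ of a channel. Its \emph{gap} is $q_V(S)-q_V(D)$.

\subsection{Queries, Accuracy and Stability}

\begin{definition}[Queries of order $d$]\label{def:queries}
For $1\le d\le n$, the class $\Q_d$ consists of the queries
\[
q(s)=\binom nd^{-1}\sum_{I\subseteq[n],\ |I|=d}h(s_I),
\]
where the kernel $h:\X^d\to[0,1]$ is symmetric and changes by at most $1/d$ when one argument is replaced. The members of $\Q_1$ are \emph{linear}, and the members of $\Q_n$ are \emph{low-sensitivity}.
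\end{definition}

Averaging a kernel over the $d$-subsets of $d+1$ arguments shows that $\Q_d\subseteq\Q_{d+1}$. Any symmetric kernel with values in $[0,1]$ meets the definition after division by $d$. We identify a linear query with its kernel.

\begin{definition}[Sample accuracy, distribution accuracy]
For $\alpha>0$, a $k$-round mechanism is \emph{$(\alpha,\beta)$-sample accurate} with respect to $D$ and an analyst if $\Pr[\max_j|R_j-q_j(S)|>\alpha]\le\beta$. It is \emph{$(\alpha,\beta)$-distribution accurate} if the same holds with $q_j(D)$ in place of $q_j(S)$.
\end{definition}

\begin{definition}[Local Statistical Stability \cite{LS19}]
The \emph{stability loss} of an output $v$ is the total variation distance between the posterior and prior laws of a uniformly chosen entry of $S$:
\[
\ell_D(v)=\frac1{2n}\big\|\E[c(S)\mid V=v]-\E\,c(S)\big\|_1 .
\]
A channel is \emph{$(\epsilon,\delta)$-LSS} with respect to $D$ if $\E(\ell_D(V)-\epsilon)_+\le\delta$. A mechanism is \emph{$(\epsilon,\delta)$-$k$-LSS} with respect to $D$ and an analyst if the channel $S\mapsto V_k$ is $(\epsilon,\delta)$-LSS.
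\end{definition}

The original definition requires $\E[(\ell_D(V)-\epsilon)\one_{V\in A}]\le\delta$ for every set $A$ of outputs. This is the same condition, since the worst set is $\{\ell_D>\epsilon\}$.

\begin{definition}[Post hoc generalization \cite{CLN16}]
A channel is \emph{$(\epsilon,\delta)$-post hoc generalizing} for $\Q$ with respect to $D$ if every selection from $\Q$ satisfies $\Pr[|q_V(S)-q_V(D)|>\epsilon]\le\delta$.
\end{definition}

\subsection{Properties}

By the dual form of total variation distance, every linear query $q$ satisfies
\begin{equation}\label{eq:dual}
\big|\E[q(S)\mid V=v]-q(D)\big|\le\ell_D(v).
\end{equation}
The difference equals $\ell_D(v)$ for the indicator of the elements whose probability increases given $v$. Up to an affine change, this is the loss assessment query of~\cite{LS19}.

\begin{lemma}[Post hoc generalization implies LSS]\label{lem:phg}
A channel that is $(\epsilon,\delta)$-post hoc generalizing for $\Q_1$ with respect to $D$ is $(\epsilon,\delta)$-LSS with respect to $D$.
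\end{lemma}

\begin{proof}
Select the indicator just described, and let $\Gamma\le1$ be its gap. Then $\ell_D(V)=\E[\Gamma\mid V]\le\epsilon+\Pr[\Gamma>\epsilon\mid V]$. Subtract $\epsilon$ and take expectations of the positive parts.
\end{proof}

\begin{lemma}[Using the last round as a test]\label{lem:hinge}
Let a mechanism be $(\epsilon,\delta)$-$k$-LSS and $(\alpha,\beta)$-sample accurate with respect to $D$ and all analysts over $\Q_d$. For any such analyst and $V=V_{k-1}$, every selection from $\Q_1$ satisfies
\[
\E\big(|q_V(S)-q_V(D)|-\epsilon-2\alpha\big)_+\le\delta+2\beta .
\]
\end{lemma}

\begin{proof}
Modify the analyst to ask $q_V$ in round $k$. Put $Y=|R_k-q_V(S)|$, so that $\E(Y-\alpha)_+\le\beta$. Passing from $q_V(S)$ to $R_k$, then to $\E[q_V(S)\mid V_k]$, and then to $q_V(D)$, we obtain from~\eqref{eq:dual}
\[
|q_V(S)-q_V(D)|\le Y+\E[Y\mid V_k]+\ell_D(V_k).
\]
By Jensen's inequality, the expected excesses of these three terms over $\alpha,\alpha,\epsilon$ are at most $\beta,\beta,\delta$.
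\end{proof}

\section{LSS is Necessary and Sufficient for Low-Sensitivity Queries}\label{sec:main}

\subsection{LSS Implies Generalization}

We begin with an inequality for functions of a count vector. In its application, $a_i$ is the influence of entry $i$ on the query and $b_i$ is the posterior bias of that entry.

\begin{lemma}[Random halves bound the first-order change]\label{lem:gradient}
Let $U$ be a finite set, let $x_i^+,x_i^-\in\X$ for $i\in U$, and put $w_i=e_{x_i^+}-e_{x_i^-}$. Let $g$ be a function on finitely supported integer vectors that is $1$-Lipschitz for $\|\cdot\|_1$. For independent uniform signs $\tau_i$, put
\[
C=\sum_{i\in U}e_{x_i^{\tau_i}},\qquad a_i=\E[\tau_i\,g(C)].
\]
Then $|a_i|\le1$. Moreover, if $K$ is a uniformly random subset of $U$, then for every $b\in\mathbb R^U$,
\[
\Big|\sum_{i\in U}a_ib_i\Big|\le\E_K\Big\|\sum_{i\in K}b_iw_i\Big\|_1 .
\]
\end{lemma}

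\begin{proof}
Flipping $\tau_i$ moves $C$ by $\|w_i\|_1\le2$. Hence $|a_i|\le1$, and $a_i=0$ if $w_i=0$. Let $\psi_x=g(C)-g(C-e_x)\in[-1,1]$. The vector $C-e_{x_i^{\tau_i}}$ does not depend on $\tau_i$, so
\[
a_i=\E\big[\tau_i\,\psi_{x_i^{\tau_i}}\big].
\]
Let $K_x=\{i: w_i\ne0,\ x_i^{\tau_i}=x\}$. For $i\in K_x$ we have $\tau_i=w_i(x)$. Grouping the terms by the value of $x_i^{\tau_i}$ gives
\[
\Big|\sum_i a_ib_i\Big|
=\Big|\sum_x\E\Big[\psi_x\sum_{i\in K_x}b_iw_i(x)\Big]\Big|
\overset{(1)}{\le}\sum_x\E\Big|\sum_{i\in K_x}b_iw_i(x)\Big|
\overset{(2)}{=}\sum_x\E_K\Big|\sum_{i\in K}b_iw_i(x)\Big| .
\]
Step (1) uses $|\psi_x|\le1$. Step (2) holds because, for each fixed $x$, the set $K_x$ is a uniformly random subset of $\{i:w_i(x)\neq0\}$.
\end{proof}

The next theorem passes from the posterior of one element to the posterior of the whole multiset. It makes no accuracy assumption.

\begin{theorem}[LSS controls low-sensitivity queries]\label{thm:global}
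Let $0<\epsilon\le1/4$ and $L=\ln(1/\epsilon)$. Suppose that a channel is $(\epsilon,\delta)$-LSS with respect to all product distributions. Then for every product distribution $D$ and every selection from $\Q_n$,
\begin{equation}\label{eq:posterior}
\E\Big(\big|\E[q_V(S)\mid V]-q_V(D)\big|-4\epsilon L\Big)_+\le4\delta L,
\end{equation}
and for every $t>0$,
\begin{equation}\label{eq:tail}
\Pr\big[|q_V(S)-q_V(D)|>4\epsilon L+2t\big]\le\frac{4\delta L}{t}+2e^{-nt^2/2}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a supersample.} Let $D=D_1\times\dots\times D_n$. Draw $Z_i^+,Z_i^-\sim D_i$ and uniform signs $\sigma_i$, all independently. Put
\[
S_i=Z_i^{\sigma_i},\qquad S'_i=Z_i^{-\sigma_i},\qquad w_i=e_{Z_i^+}-e_{Z_i^-},\qquad T=\sum_i\big(e_{Z_i^+}+e_{Z_i^-}\big),
\]
and generate $V$ from $S$. The sample $S'\sim D$ is independent of $(S,V)$, so $q_V(D)=\E[q_V(S')\mid S,V]$.

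Two samples $s,s'$ can be reordered so that they differ in exactly $\frac12\|c(s)-c(s')\|_1$ entries. Since $q_v$ is symmetric and has sensitivity $1/n$, the McShane extension
\[
f_v(y)=\inf_{s\in\X^n}\Big(n\,q_v(s)+\tfrac12\|y-c(s)\|_1\Big)
\]
is $\frac12$-Lipschitz and satisfies $f_v(c(s))=n\,q_v(s)$. Thus $g(y)=f_V(y)-f_V(T-y)$ is $1$-Lipschitz, and $g(c(S))=n\,(q_V(S)-q_V(S'))$.

\emph{Step 2: revealing the signs.} Reveal the signs in an independent, uniformly random order. Let $\F_u$ be the information available when $u$ signs remain hidden: $Z$, $V$, and the sequence of revealed indices and their signs. Let $U$ be the set of hidden indices at that time. Let $\tau$ agree with $\sigma$ outside $U$ and consist of fresh uniform signs on $U$, and write $Z^\tau=(Z_i^{\tau_i})_{i\le n}$. Define the $\F_u$-measurable variables
\[
G_u=\E_\tau\,g(c(Z^\tau)),\qquad a_i=\E_\tau\big[\tau_i\,g(c(Z^\tau))\big],\qquad b_i=\E[\sigma_i\mid\F_u]\qquad(i\in U).
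\]
We have $G_0=g(c(S))$. We also have $G_n=0$, because negating all the signs negates $g(c(Z^\tau))$. If $i$ is revealed next, then $G_{u-1}-G_u=a_i\sigma_i\in[-1,1]$. Given $\F_u$, the next index is uniform in $U$ and independent of $\sigma$. Apply Lemma~\ref{lem:gradient} to $g$ translated by the counts of the revealed entries. This gives
\begin{equation}\label{eq:drift}
\big|\E[G_{u-1}-G_u\mid\F_u]\big|=\frac1u\Big|\sum_{i\in U}a_ib_i\Big|
\le\min\Big\{1,\ \frac1u\,\E_K\Big\|\sum_{i\in K}b_iw_i\Big\|_1\Big\}.
\end{equation}

\emph{Step 3: applying LSS.} Fix $u$ and draw $K\subseteq U$ with fresh randomness. Let $\mathcal H$ consist of $Z$, the sequence of revealed indices, $K$, and all the signs outside $K$. Note that $\mathcal H$ does not include $V$. Given $\mathcal H$, the sample has a product distribution $D_{\mathcal H}$, under which entry $i$ is $Z_i^+$ or $Z_i^-$ with equal probability if $i\in K$ and is fixed otherwise. The output $V$ is still generated from $S$ by the same channel. Since $c(S)=\frac12T+\frac12\sum_i\sigma_iw_i$,
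\[
\ell_{D_{\mathcal H}}(V)=\frac1{4n}\Big\|\sum_{i\in K}\E[\sigma_i\mid\mathcal H,V]\,w_i\Big\|_1,
\qquad
\E\big(\ell_{D_{\mathcal H}}(V)-\epsilon\big)_+\le\delta .
\]
The pair $(\mathcal H,V)$ determines $(\F_u,K)$, and $\E[\sigma_i\mid\F_u,K]=b_i$. Put $\Lambda_u=\E[\ell_{D_{\mathcal H}}(V)\mid\F_u]$. Jensen's inequality now yields
\begin{equation}\label{eq:lambda}
\E_K\Big\|\sum_{i\in K}b_iw_i\Big\|_1\le4n\Lambda_u,\qquad \E(\Lambda_u-\epsilon)_+\le\delta .
\end{equation}

\emph{Step 4: summing.} Split each increment $G_{u-1}-G_u$ into its conditional mean and a martingale difference. By~\eqref{eq:drift} and~\eqref{eq:lambda},
\[
q_V(S)-q_V(S')=A+M,\qquad |A|\le B:=\sum_{u=1}^n\min\Big\{\frac1n,\frac{4\Lambda_u}{u}\Big\}.
\]
Here $M$ is a sum of $n$ martingale differences, each lying conditionally in an interval of length $2/n$. As $V$ is $\F_n$-measurable, $\E[M\mid V]=0$. The Azuma--Hoeffding inequality gives $\Pr[|M|>y]\le2e^{-ny^2/2}$.

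Let $m_u=\min\{1/n,4\epsilon/u\}$. The $u$th term of $B$ is at most $m_u\big(1+(\Lambda_u-\epsilon)_+/\epsilon\big)$, and
\[
\sum_{u=1}^n m_u\le\int_0^n\min\Big\{\frac1n,\frac{4\epsilon}{u}\Big\}\,du=4\epsilon\ln\frac{e}{4\epsilon}\le4\epsilon L .
\]
Therefore $\E(B-4\epsilon L)_+\le4\delta L$. Since $|\E[q_V(S)\mid V]-q_V(D)|\le\E[B\mid V]$, Jensen's inequality proves~\eqref{eq:posterior}.

The bound~\eqref{eq:tail} is trivial if $nt^2<1$. Otherwise,
\[
\E(|M|-t)_+\le\int_t^\infty2e^{-ny^2/2}\,dy\le\frac{2}{nt}e^{-nt^2/2}\le2t\,e^{-nt^2/2}.
\]
The gap equals $\E[A+M\mid S,V]$, so
\[
\E\big(|q_V(S)-q_V(D)|-4\epsilon L-t\big)_+\le4\delta L+2t\,e^{-nt^2/2}.
\]
Markov's inequality proves~\eqref{eq:tail}.
\end{proof}

\begin{theorem}[LSS implies generalization with high probability]\label{thm:suff}
Let $0<\epsilon\le1/4$ and $L=\ln(1/\epsilon)$. Fix an analyst over $\Q_n$ and a product distribution $D$. Suppose that a mechanism is $(\epsilon,\delta)$-$k$-LSS with respect to all product distributions and $(\alpha,\beta)$-sample accurate with respect to $D$. Then for every $t>0$ it is
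\[
\Big(\alpha+4\epsilon L+t,\ \frac{\beta+4\delta L}{t}\Big)\text{-distribution accurate with respect to }D .
\]
\end{theorem}

\begin{proof}
Let $V=V_k$. Select a query $q_V$ of largest distribution error among those asked, and let $R$ be its response. Both are determined by $V$. Put $p(V)=\Pr[|R-q_V(S)|>\alpha\mid V]$, so that $\E\,p(V)\le\beta$. Then
\[
|R-q_V(D)|\le\alpha+p(V)+\big|\E[q_V(S)\mid V]-q_V(D)\big| .
\]
By~\eqref{eq:posterior}, $\E(|R-q_V(D)|-\alpha-4\epsilon L)_+\le\beta+4\delta L$. Apply Markov's inequality.
\end{proof}

Taking $t=\epsilon L$ and using $L\ge1$ gives part 1 of Theorem~\ref{thm:main}.

\subsection{LSS is Necessary for Generalization}

In our normalization, the necessity theorem of~\cite{LS19} turns $(\alpha,\beta)$-accuracy of both kinds for $k$ queries into $(10\alpha,\beta/(2\alpha))$-LSS for the first $k-1$. Nothing can be said about the last response as it stands, since its low-order digits might spell out the sample. This turns out to be the only obstruction.

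\begin{theorem}[Necessity with the same number of queries]\label{thm:nec}
Let $D$ be any distribution over $\X^n$ and let $1\le d\le n$. Suppose that a $k$-round mechanism is $(\alpha,\beta)$-sample accurate and $(\alpha,\beta)$-distribution accurate with respect to $D$ and all analysts over $\Q_d$. Then, with respect to $D$ and these analysts, it is $(2\alpha,2\beta)$-$(k-1)$-LSS. If its last response is rounded down to a multiple of $2\alpha$, it is $(2\alpha,5\beta)$-$k$-LSS and remains $(3\alpha,\beta)$-accurate in both senses.
\end{theorem}

\begin{proof}
A linear query selected from $V_{k-1}$ can be asked in round $k$. Except with probability $2\beta$, the response is within $\alpha$ of both its sample value and its distribution value. Hence $S\mapsto V_{k-1}$ is $(2\alpha,2\beta)$-post hoc generalizing for $\Q_1$, and Lemma~\ref{lem:phg} gives the first claim.

Now fix an analyst, let $\tilde R$ be the rounded last response, and consider a selection $q_{(v,r)}$ from $\Q_1$. Except with probability $\beta$, the response $R_k$ lies in $[q_k(D)-\alpha,\,q_k(D)+\alpha]$. This interval is determined by $v=V_{k-1}$, and its points round to at most two values $r_1(v),r_2(v)$. Each map $v\mapsto q_{(v,r_i(v))}$ is a selection based on $V_{k-1}$ alone. By a union bound, the gap of $q_{(V_{k-1},\tilde R)}$ exceeds $2\alpha$ in absolute value with probability at most $\beta+2\cdot2\beta$. Lemma~\ref{lem:phg} gives the second claim. Rounding moves the response by less than $2\alpha$.
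\end{proof}

\section{Relationship to stability under smaller families}\label{sec:families}

The proof of Theorem~\ref{thm:global} fixes some entries of the sample, and this leaves the family of i.i.d.\ distributions. We now find what can be proved within that family, and then show that our results cannot be extended.

\subsection{Implications}

An i.i.d.\ distribution can imitate one fixed entry by placing an atom of mass $1/n$ on it. The imitation succeeds with probability about $1/e$, so a logarithmic number of entries can be fixed in this way.

\begin{lemma}[Pinning by atoms]\label{lem:atoms}
Suppose that, for a given channel, $\E(|q_V(S)-q_V(D)|-\gamma)_+\le\eta$ for every i.i.d.\ distribution $D$ and every selection from $\Q_1$. Let $d\le n/2$. Then for every i.i.d.\ distribution $D$ and every selection from $\Q_d$,
\[
\E\big(|q_V(S)-q_V(D)|-2\gamma\big)_+\le e^d\eta .
\]
\end{lemma}

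\begin{proof}
Let $D=P^n$. Let $h_{v,j}:\X^j\to[0,1]$ be the kernel of $q_v$ with its last $d-j$ arguments averaged over $P$. Let $H_j$ be the average of $h_{V,j}(S_I)$ over all $j$-tuples $I$ of distinct indices. Then $H_0=q_V(D)$ and $H_d=q_V(S)$. For $j<d$ and $z\in\X^j$, define a linear query and a distribution on $\X$ by
\[
\phi_{v,z}(x)=d\Big(h_{v,j+1}(z,x)-\inf_y h_{v,j+1}(z,y)\Big)\in[0,1],
\qquad
P_z=\Big(1-\frac jn\Big)P+\frac1n\sum_{l=1}^je_{z_l}.
\]
Let $I$ be an independent, uniformly random $j$-tuple of distinct indices. Put $z=S_I$ and $Y_j=\phi_{V,z}(S)-\phi_{V,z}(P_z^n)$. The contributions of $z_1,\dots,z_j$ to the two terms cancel, which leaves
\[
Y_j=\frac dn\sum_{i\notin I}\big(h_{V,j+1}(S_I,S_i)-h_{V,j}(S_I)\big),
\qquad\text{so}\qquad
H_{j+1}-H_j=\frac{n}{d(n-j)}\,\E[Y_j\mid S,V].
\]

To bound $Y_j$, consider a second experiment. Draw $z\sim P^j$. Independently for each entry of $S$, copy $z_l$ with probability $1/n$ for each $l\le j$, and otherwise draw the entry afresh from $P$. Given $z$, we have $S\sim P_z^n$. The hypothesis therefore bounds the mean of $(|\phi_{V,z}(S)-\phi_{V,z}(P_z^n)|-\gamma)_+$ by $\eta$. The event that each $z_l$ is copied exactly once has probability
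\[
\frac{n!}{(n-j)!\,n^j}\Big(1-\frac jn\Big)^{n-j}=\prod_{m=n-j+1}^n\Big(1-\frac1m\Big)^{m-1}\ge e^{-j}.
\]
Conditioned on this event, $(S,z,V)$ has the law of $(S,S_I,V)$ in the first experiment. Hence $\E(|Y_j|-\gamma)_+\le e^j\eta$. Using $n/(n-j)\le2$ and Jensen's inequality, we conclude that
\[
\E\big(|H_d-H_0|-2\gamma\big)_+\le\frac2d\sum_{j=0}^{d-1}\E(|Y_j|-\gamma)_+\le2e^{d-1}\eta\le e^d\eta.\qedhere
\]
\end{proof}

\begin{theorem}[LSS under i.i.d.\ distributions controls logarithmic order]\label{thm:iid}
Let $d\le n/2$. Suppose that a mechanism is $(\epsilon,\delta)$-$k$-LSS and $(\alpha,\beta)$-sample accurate with respect to all i.i.d.\ distributions and all analysts over $\Q_d$. Then, with respect to the same distributions and analysts and for every $t>0$, it is
\[
\Big(5\alpha+2\epsilon+t,\ \beta+\frac{2e^d(\delta+2\beta)}{t}\Big)\text{-distribution accurate.}
\]
\end{theorem}

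\begin{proof}
By Lemma~\ref{lem:hinge}, the channel $S\mapsto V_{k-1}$ satisfies the hypothesis of Lemma~\ref{lem:atoms} with $\gamma=\epsilon+2\alpha$ and $\eta=\delta+2\beta$. Consider $q_k$ and, if $k>1$, a query of largest distribution error among the first $k-1$. Both are determined by $V_{k-1}$, so each has absolute gap above $2\gamma+t$ with probability at most $e^d\eta/t$. If neither does, and all sample errors are at most $\alpha$, then all distribution errors are at most $\alpha+2\gamma+t$.
\end{proof}

For example, if $\alpha=t=\epsilon$, $\beta=\delta\le\epsilon^4$ and $d\le\frac14\ln(1/\delta)$, the mechanism is $(8\epsilon,7\sqrt\delta)$-distribution accurate. Theorem~\ref{thm:nec} supplies the converse.

\subsection{Separations}

Fix any $\alpha,\epsilon,\delta\in(0,1/4]$. Each theorem below asserts the existence of a sample size, a finite domain, and a two-round mechanism that is $(\alpha,0)$-sample accurate for all distributions. Its sample accuracy and its stated stability hold against all analysts over $\Q_n$. The proofs are in Appendix~\ref{app:sep}.

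\begin{theorem}[The logarithm is necessary]\label{thm:log}
There is such a mechanism that is $(\epsilon,\delta)$-$2$-LSS with respect to all product distributions, while under one product distribution an analyst over $\Q_n$ forces distribution error at least $\frac17\epsilon\ln(1/\epsilon)-\alpha$ with probability $1$.
\end{theorem}

\begin{theorem}[I.i.d.\ distributions control only logarithmic order]\label{thm:order}
There is such a mechanism that is $(\epsilon,\delta)$-$2$-LSS with respect to all i.i.d.\ distributions, while under one i.i.d.\ distribution an analyst over $\Q_d$, with $d=O(\log\frac1{\alpha\epsilon\delta})$, forces distribution error at least $\frac1{10}-\alpha$ with probability at least $0.9$.
\end{theorem}

\begin{theorem}[One distribution controls only linear queries]\label{thm:single}
There is such a mechanism that is $(\epsilon,\delta)$-$2$-LSS with respect to an i.i.d.\ distribution $D$, while under $D$ an analyst over $\Q_2$ forces distribution error at least $\frac15-\alpha$ with probability at least $0.9$.
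\end{theorem}

\section{Applications and Discussion}

Lemma~\ref{lem:phg} and Theorem~\ref{thm:global} have a consequence that does not mention stability. If a channel is $(\epsilon,\delta)$-post hoc generalizing for linear queries under all product distributions, then it is $(4\epsilon L+2t,\ 4\delta L/t+2e^{-nt^2/2})$-post hoc generalizing for all low-sensitivity queries. On independent data it is therefore enough to analyze a mechanism on linear queries, by whatever method.

The minimization queries of~\cite{BNS16} are covered as well. Suppose that a query is a finite family $(q_\theta)\subseteq\Q_n$, a response is an index $\theta$, and error means the excess of $q_\theta$ over the minimum. Let $\theta^*$ minimize $q_\theta(D)$. Running the proof of Theorem~\ref{thm:suff} on $(1+q_\theta-q_{\theta^*})/2\in\Q_n$ gives $(\alpha+8\epsilon L+t,\ (\beta+8\delta L)/t)$-distribution accuracy.

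LSS under all product distributions permits much that differential privacy forbids. Publishing the first $\lfloor\epsilon n\rfloor$ entries is $(\epsilon,0)$-LSS. When $\X=\{0,1\}$, publishing the entire sample is $(\epsilon,2e^{-2n\epsilon^2})$-LSS by Hoeffding's inequality. The second example also shows why queries must be symmetric: LSS ignores positions, and the Hamming distance to the published sequence overfits. Queries that depend on order can be treated by making each entry carry its index.

Our results say which mechanisms generalize, and they do not by themselves lower the sample complexity of any known mechanism. The best constants in the error $\Theta(\epsilon\log(1/\epsilon))$ and in the order $\Theta(\log(1/\delta))$ remain open. So does the question of which families of dependent distributions admit an analogue of Theorem~\ref{thm:global}.

\appendix
\section{Missing Details from Section~\ref{sec:families}}\label{app:sep}

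Each separation starts from a message $W$ that is safe for linear queries and unsafe for a nonlinear one. The following lemma turns such a message into a mechanism.

\begin{lemma}\label{lem:wrap}
Let $S\mapsto W$ be a channel with finite range that is $(\epsilon,\eta)$-post hoc generalizing for $\Q_1$ with respect to a family of distributions. For $0<\alpha\le1$ there is a two-round $(\alpha,0)$-sample accurate mechanism whose first response determines $W$, and which is $(\epsilon,4\eta/\alpha^2)$-$2$-LSS with respect to that family and all analysts.
\end{lemma}

\begin{proof}
Partition $[0,1]$ into $\lceil1/\alpha\rceil$ intervals of equal length. In each interval choose a distinct point for each value of $W$. The mechanism draws $W$ once, and answers each query $q$ with the point for $W$ in the interval containing $q(S)$. The view is determined by the analyst's coins, $W$, and two intervals. Fix the coins and take a union bound over the at most $4/\alpha^2$ pairs of intervals. This shows that the view is $(\epsilon,4\eta/\alpha^2)$-post hoc generalizing for $\Q_1$. Apply Lemma~\ref{lem:phg}.
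\end{proof}

From now on $\eta=\alpha^2\delta/4$. It suffices in each case to construct an $(\epsilon,\eta)$-post hoc generalizing message and a selection $q_W$ with a large gap. An analyst who asks $q_W$ in the second round then forces a distribution error of at least the absolute gap minus $\alpha$. Asymptotic notation refers to $n\to\infty$ with $\epsilon,\eta$ fixed, uniformly over distributions and selections.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $\X=[n]\times\{\pm1\}$, and let $\xi_i$ be the second coordinate of $S_i$. Put $m=\lfloor\epsilon n/3\rfloor$ and $J=\lfloor\log_2(1/\epsilon)\rfloor$. From a uniformly random ordering of $[n]$, cut $m$ consecutive blocks of size $2^j$ for each $j=1,\dots,J$. These use at most $2^{J+1}m\le n$ indices. The message $W$ lists the blocks $C$ and their parities $y_C=\prod_{i\in C}\xi_i$.

\emph{Linear queries generalize.} Let $D=D_1\times\dots\times D_n$ and let $q_W$ be linear. Given $W$, the blocks and the unused entries are independent, so $\operatorname{Var}(q_W(S)\mid W)\le2^J/n=o(1)$. Let $T_C$ be the sum over $i\in C$ of the total variation distance between $D_i$ and the law of $S_i$ given $y_C$. Then
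\[
\big|\E[q_W(S)\mid W]-q_W(D)\big|\le\frac1n\sum_CT_C .
\]
Let $\mu_i=\E\,\xi_i$. The parity depends on $S_i$ only through $\xi_i$, so for a fixed block,
\[
\E[T_C\mid C]=\frac12\sum_{i\in C}\E\big|\E[\xi_i\mid y_C]-\mu_i\big|
=\frac12\sum_{i\in C}(1-\mu_i^2)\prod_{l\in C\setminus\{i\}}|\mu_l|
\le\sum_{i\in C}(1-|\mu_i|)\prod_{l\in C\setminus\{i\}}|\mu_l| .
\]
The second equality uses $\one_{y_C=y}=(1+y\prod_{l\in C}\xi_l)/2$.

The indices in any two blocks are within total variation distance $O(1/n)$ of independent uniform indices. Given the blocks, the $T_C$ are independent and bounded by $2^J$. Hence distinct $T_C$ have covariance $O(1/n)$, and $\frac1n\sum_CT_C$ has variance $O(1/n)$. With $\rho=\frac1n\sum_i|\mu_i|$, its mean is at most
\[
\frac mn\sum_{j=1}^J2^j(1-\rho)\rho^{2^j-1}+o(1)
\le\frac{2m}{n}\sum_{j=1}^J\ \sum_{l=2^{j-1}}^{2^j-1}(1-\rho)\rho^{l}+o(1)\le\frac{2\epsilon}3+o(1).
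\]
By Chebyshev's inequality, the message is $(\epsilon,o(1))$-post hoc generalizing for $\Q_1$.

\emph{A low-sensitivity query overfits.} Let $D_i$ be uniform on $\{i\}\times\{\pm1\}$. Define $q_W(s)=\frac1{2n}\min_{s'}\|c(s)-c(s')\|_1$, where $s'$ ranges over the samples in the support of $D$ that have the published parities. This query belongs to $\Q_n$. On the support of $D$ it equals the number of blocks with the wrong parity, divided by $n$. Thus $q_W(S)=0$ and $q_W(D)=Jm/(2n)$. Since $J\ge\frac23\log_2(1/\epsilon)$, the latter is at least $\frac17\epsilon\ln(1/\epsilon)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $\X=[n^3]$ and $N=\lceil4/(\epsilon\eta)^2\rceil$. Let $E$ be the event that the entries of $S$ are distinct. The message is a list $W=(f_1,\dots,f_N)$ of functions $\X\to\{\pm1\}$. To generate it, draw a hidden uniform index $a\in[N]$ and then draw all the function values independently. They are uniform, except that if $E$ holds, then $f_a(x)$ has mean $1/4$ for each $x$ that occurs in $S$.

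Let $D=P^n$, and let $\nu$ be the uniform law on lists. For a sample $s$ with distinct entries, the joint probability of $(s,a,W)$ is
\begin{equation}\label{eq:joint}
\frac1N\,P^n(s)\,\nu(W)\prod_{i=1}^n\Big(1+\frac{f_a(s_i)}4\Big).
\end{equation}

\emph{The index stays hidden.} Put $u_x=nP(x)/2$ and $\lambda=\sum_x\min\{1,nP(x)\}^2$. A Poisson variable of mean $n/2$ is at most $n$ with probability at least $1/2$. A sample of that random size has distinct entries with probability $\prod_xe^{-u_x}(1+u_x)$. Using $u-\ln(1+u)\ge u^2/(2+2u)$, we get
\begin{equation}\label{eq:birthday}
\Pr[E]\le2\exp\Big(-\sum_x\frac{u_x^2}{2+2u_x}\Big)\le2e^{-\lambda/12}.
\end{equation}
Let $Z_a(W)=\E_{S\sim P^n}\big[\one_E\prod_i(1+f_a(S_i)/4)\big]$. Let $S'$ be an independent copy of $S$, with distinctness event $E'$, and regard both samples as sets. Every $T\subseteq\X$ satisfies $\Pr[T\subseteq S]\le\prod_{x\in T}\min\{1,nP(x)\}$, by a union bound over the positions of those $x\in T$ with $nP(x)<1$. Therefore
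\[
\E\,(7/6)^{|S\cap S'|}=\sum_{T\subseteq\X}6^{-|T|}\Pr[T\subseteq S]^2\le e^{\lambda/6}.
\]
Since $(17/16)^2\le7/6$, the Cauchy--Schwarz inequality and~\eqref{eq:birthday} give
\begin{equation}\label{eq:second}
\E_\nu Z_a^2=\E\big[\one_E\one_{E'}(17/16)^{|S\cap S'|}\big]\le\Pr[E]\,e^{\lambda/12}\le2 .
\end{equation}

\emph{Linear queries generalize.} Let $q_W$ be linear, with gap $\Gamma$. Off $E$ the list is uniform whatever the sample, so $\Pr[E^c,\ |\Gamma|>\epsilon]\le2e^{-2n\epsilon^2}$. If $\Pr[E]\le\eta/2$, we are done. Otherwise~\eqref{eq:birthday} bounds every $u_x$, and then $\sum_xu_x^2$, by a constant depending on $\eta$. Hence $\kappa:=\sum_xP(x)^2=O(n^{-2})$.

Take inner products in $L^2(P)$. Let $b(W)$ be the largest of the numbers $|\langle f_l,1\rangle|$ and $|\langle f_l,f_{l'}\rangle|$ with $l\ne l'$. In each inner product, the points of $S$ contribute at most $\sum_iP(S_i)$, which has mean $n\kappa$. The other points contribute a centered term of variance at most $\kappa$. Thus
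\begin{equation}\label{eq:b}
\E\,b(W)\le n\kappa+N^2\sqrt\kappa=o(1),
\end{equation}
and the event $B=\{b(W)\le\min\{1/N,\epsilon^2\}\}$ has probability $1-o(1)$.

Put $\gamma_l=\langle q_W-q_W(D),f_l\rangle$, and call $l$ \emph{bad} if $|\gamma_l|>\epsilon$. On $B$ the Gram matrix of the $f_l$ has norm at most $2$. The kernel of $q_W$ has variance at most $1/4$, so $\sum_l\gamma_l^2\le1/2$, and at most $1/(2\epsilon^2)$ indices are bad. By~\eqref{eq:joint}, \eqref{eq:second} and Cauchy--Schwarz,
\[
\Pr[E,\ B,\ a\text{ is bad}]=\E_\nu\Big[\frac{\one_B}N\sum_{l\text{ bad}}Z_l\Big]\le\sqrt{\frac{2}{2\epsilon^2N}}\le\frac\eta2 .
\]
It remains to treat a list in $B$ and an index $a$ that is not bad. Let $P_a(x)=P(x)(1+f_a(x)/4)/z$, where the normalizing constant satisfies $|z-1|\le\epsilon^2/4$. Then $|q_W(P_a^n)-q_W(D)|=|\gamma_a|/(4z)\le\epsilon/2$. The expression~\eqref{eq:joint} equals $z^nP_a^n(s)\nu(W)/N$. Hoeffding's inequality under $P_a$ gives
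\[
\Pr[E,\ B,\ a\text{ is not bad},\ |\Gamma|>\epsilon]\le e^{n\epsilon^2/4}\cdot2e^{-n\epsilon^2/2}=o(1).
\]
In total, $\Pr[|\Gamma|>\epsilon]\le\eta/2+o(1)\le\eta$ for large $n$.

\emph{A query of order $d$ overfits.} Let $P$ be uniform and $d=\lceil1250\ln N\rceil=O(\log\frac1{\alpha\epsilon\delta})$. Let $q_W\in\Q_d$ have the kernel
\[
h(x_1,\dots,x_d)=\max_{l\in[N]}\frac1d\sum_{i=1}^d\frac{1+f_l(x_i)}2 .
\]
Now $\Pr[E]\to1$, and $b(W)\to0$ in probability by~\eqref{eq:b}. On the sample, $q_W(S)\ge\frac1n\sum_i(1+f_a(S_i))/2$, which tends to $5/8$ in probability. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables,
\[
q_W(D)\le\frac{1+b(W)}2+\sqrt{\frac{\ln N}{2d}}\le0.52+\frac{b(W)}2 .
\]
The gap therefore exceeds $1/10$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $p$ be an odd prime. Fix half of the $p+1$ directions of the plane $\mathbb F_p^2$, and let $\mathcal L$ be the set of lines in these directions. Let $\X=(\mathbb F_p^2)^N$, let $P$ be uniform, and let $D=P^n$. Draw a hidden uniform line $\Lambda\in\mathcal L$. Call a coordinate $j\in[N]$ \emph{good} if $S_i(j)\in\Lambda$ for all $i$, and let $C$ be the number of good coordinates. The message $W$ is a uniformly random good coordinate, or $1$ if $C=0$.

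Compare this with an ideal experiment in which $\Lambda$ and $W$ are independent and uniform, and the entries are drawn independently from $P$ conditioned on $x(W)\in\Lambda$. The likelihood ratio of the ideal experiment to the real one is $Cp^n/N$. In the real experiment $C\sim\mathrm{Bin}(N,p^{-n})$. Hence, for fixed $n$ and $p$, the total variation distance between the experiments tends to $0$ as $N\to\infty$.

\emph{Linear queries generalize.} Work in the ideal experiment and fix $W$. For a linear $q_W$, let $\phi(y)=\E_{X\sim P}[q_W(X)\mid X(W)=y]$. Two independent uniform points on a uniformly random line of the plane coincide with probability $1/p$, and otherwise form a uniformly random pair of distinct points. The average of $\phi$ over such a line therefore has mean $q_W(D)$ and variance
\[
\operatorname{Var}(\phi)\Big(\frac1p-\frac{1-1/p}{p^2-1}\Big)=\frac{\operatorname{Var}(\phi)}{p+1}\le\frac1{4(p+1)}.
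\]
Restricting to $\mathcal L$, which contains half of the lines, at most doubles the mean squared deviation from $q_W(D)$. Given $\Lambda$, the value $q_W(S)$ has the line average as its mean and has variance at most $1/(4n)$. The mean squared gap is thus at most $\frac1{2(p+1)}+\frac1{4n}$. Choosing $n$ and $p$ large, and then $N$ large, makes the real message $(\epsilon,\eta)$-post hoc generalizing for $\Q_1$ with respect to $D$.

\emph{A query of order two overfits.} Let $h(x,x')=1/2$ if $x(W)$ and $x'(W)$ lie on a common line of $\mathcal L$, and $h(x,x')=0$ otherwise. This kernel defines $q_W\in\Q_2$. Whenever $C>0$, which has probability tending to $1$ as $N\to\infty$, we have $q_W(S)=1/2$. On the other hand, $q_W(D)=\frac14+\frac1{4p^2}<\frac3{10}$.
\end{proof}

\end{document}
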